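# The Logarithmic Wisdom of Crowds in a Gaussian Partial Information Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial information framework distinguishes the oracle, who pools the evidence of $N$ forecasters, from the revealed aggregator, who sees only their forecasts. This paper determines the gap between them in a Gaussian model where forecasters search a common pool independently, with known efforts, and pieces of evidence differ in visibility. Suppose that efforts fill a bounded interval, and that visibility has a continuous positive density with a power law at zero and a finite, possibly zero, exponential decay rate. The oracle then matches one forecaster with effort of order $N$. The revealed aggregator matches one forecaster with effort $(C+o(1))\log N$, where $C$ is given explicitly by an arithmetic-geometric mean. Every aggregator that is monotone in the forecasts, including any fixed extremization of an average, stays bounded away from the oracle. If the effort density is bounded below all the way down to zero, and non-public evidence has finite mean visibility, an explicit rule attains the optimal excess Brier score up to a constant factor. The rule works from a single event and needs no knowledge of the information overlap.

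## 1. INTRODUCTION AND OVERVIEW

### 1.1 The Large Crowd Problem

A large group of forecasters holds far more evidence than any of its members. A decision-maker, however, usually receives only one probability from each of them. How much of the group's evidence can be recovered from these numbers?

Satopää, Pemantle, and Ungar (2016) supplied a language for this question. In their Gaussian partial information model, an event occurs when the sum of a pool of information particles is positive, and each forecaster observes the sum over a subset. The *oracular* aggregator is the forecast based on the union of the subsets. The *revealed* aggregator is the conditional probability of the event given the forecasts, and is the best that can be done with them. The authors used these benchmarks to explain *extremizing*, the practice of moving an average forecast away from $1/2$. They also proposed an aggregator for a single event, assuming that all forecasters are equally informed.

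This paper takes up three questions raised by that work. How fast does the revealed aggregator approach the oracle as the crowd grows? Can extremizing close the gap? Can the gap be closed from a single event when the overlaps are unknown?

### 1.2 Visibility, Effort, and Forecast Assessment

These questions require a description of how the information sets arise. Here each particle has a *visibility* $\kappa$, and Forecaster $i$ searches with *effort* $t_i$, such as the time spent on the problem. The forecaster finds the particle with probability $1-e^{-t_i\kappa}$, independently of the others. Everyone therefore tends to find the same prominent evidence, while obscure evidence is scattered across the crowd.

Effort gives a common scale for the two benchmarks. The oracle performs exactly like one forecaster with effort $t_1+\dots+t_N$. The revealed aggregator performs exactly like one forecaster with some effort $T_N$, called the *equivalent effort* of the crowd. Both equivalences hold under every loss function at once.

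### 1.3 The Logarithmic Law

Suppose that the efforts are sampled from a distribution that fills an interval $(a,b]$. Suppose also that visibility has a continuous positive density that behaves like $\kappa^{\alpha-1}$ at zero and like $e^{-\lambda\kappa+o(\kappa)}$ at infinity, where $\lambda\ge0$. The main result, Theorem 5.1, is that

$$
T_N\sim\frac{M(b-a,\;b+a+\lambda)}{\pi\,\Gamma(1+\alpha)^{1/\alpha}}\,\log N ,
$$

where $M$ is the arithmetic-geometric mean. For instance, if $a=\lambda=0$ and $\alpha=1$, the crowd is asymptotically worth its hardest-working member given $(\log N)/\pi$ times as long. The forecasts eventually reveal everything relevant that the crowd can find, but matching the pooled evidence of $k$ people takes exponentially many forecasts in $k$.

Under the same assumptions, no monotone aggregator approaches the oracle (Proposition 4.1). Optimal aggregation must subtract some forecasts from others. Theorem 5.3 does this by extrapolating the crowd's forecast as a function of effort. It assumes that the effort density is bounded below on $(0,b]$ and that non-public evidence has finite mean visibility.

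### 1.4 Organization of the Paper

Section 2 discusses earlier work. Section 3 gives two examples and defines the model. Section 4 treats monotone aggregators, Section 5 states the main theorems, and Section 6 concludes. The appendices contain the proofs.

## 2. PRIOR WORK ON LARGE CROWDS

### 2.1 Shared Information

Clemen and Winkler (1985) showed that many dependent experts may be worth only a bounded number of independent ones. Equivalent effort is modeled on their measure. One remedy for dependence is to ask forecasters to predict each other's answers (Prelec et al., 2017; Palley and Soll, 2019).

Another remedy is unequal expertise. Dasaratha et al. (2023) observe that two groups with different signal precisions let an observer cancel a shared source. Their example is the closest antecedent of the mechanism studied here. With a continuum of visibilities, however, no finite number of cancellations suffices, and the problem becomes one of finding how much cancellation $N$ forecasts can support.

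### 2.2 The Partial Information Framework

Satopää et al. (2017) estimate information structures from forecasts of several outcomes, and Satopää (2017) shows that measures of central tendency use information inefficiently. Neyman and Roughgarden (2022) construct, for each $N$, a structure in which every aggregator obtains only an $O(1/N)$ fraction of the oracle's improvement over the prior. Frongillo et al. (2025) recover the oracle through richer queries, addressed to experts who know who else holds each of their signals. These results do not give the rate at which forecasts alone approach the oracle in a fixed environment.

### 2.3 Extrapolation and Unseen Species

The search mechanism is the mixed Poisson model of Fisher et al. (1943). Good and Toulmin (1956) extrapolated species counts with alternating weights. Orlitsky et al. (2016) proved that such counts can be extrapolated by a factor logarithmic in the sample size, and in the worst case no further. Polyanskiy and Wu (2019) analyzed this problem by duality and complex analysis.

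The logarithm in this paper has the same analytic origin. The statistical problem is different: each observer reports one signed sum, and Theorem 5.1 gives the exact leading term of the Bayes risk for a fixed visibility distribution.

Three other ideas are borrowed. Passing to an entire limit function to solve an extremal problem follows Lubinsky (2008). The weights in Section 5.2 come from fast decreasing polynomials (see Ivanov and Totik, 1990). Extrapolating an estimate along the quality of its data is the idea behind SIMEX (Cook and Stefanski, 1994).

## 3. THE GAUSSIAN SEARCH MODEL

### 3.1 Motivating Examples

In both examples visibility is standard exponential. Effort $t$ then leaves a fraction $1/(1+t)$ of the pool unseen.

**Example 3.1.** Let every effort equal one. Each forecaster holds $1/2$ of the pool, and each pair shares $1/3$ of it. Regression on the $N$ observations explains a fraction $3N/(4N+2)$ of the variance of the total. Hence $T_N=3N/(N+2)$, and even an infinite crowd is worth only three people who pool their evidence.

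**Example 3.2.** Now let half of the crowd reduce its effort to $1/2$. As $N\to\infty$, the two group means have variances $1/3$ and $1/6$ and covariance $7/30$. Their covariances with the total are $1/2$ and $1/3$. Together they explain $5/6$ of its variance, so $T_N\to5$.

Nobody in the second crowd knows more than before, yet the aggregate improves. The contrast between the groups shows where opinion moves as effort increases.

### 3.2 Gaussian Search Model

> **The Search Model.** Let $\mu$ be a probability measure on $[0,\infty]$ with $\mu(0,\infty)>0$. The pool $S$ consists of sequences $(\kappa,e_1,e_2,\dots)$. It carries the product measure $|\cdot|$ under which $\kappa\sim\mu$ and the $e_i$ are standard exponential. Let $X$ be Gaussian white noise on $S$, so that $\operatorname{Cov}(X_B,X_{B'})=|B\cap B'|$. The event of interest is $A=\{X_S>0\}$. Forecaster $i$ has effort $t_i>0$, uses $B_i=\{e_i<t_i\kappa\}$, and reports $p_i=\mathbb P(A\mid X_{B_i})$.

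Four comments clarify the scope of the model.

(i) **Relation to the Gaussian Model.** As a measure space, $S$ is isomorphic to the unit interval. The search model is therefore a specialization of that of Satopää et al. (2016). Equal efforts give a compound symmetric information structure.

(ii) **Public and Unknowable Information.** Mass at $\kappa=\infty$ is seen by everyone. The mass $r=\mu\{0\}$ is seen by no one. Both are allowed throughout.

(iii) **Knowledge of the Forecasters.** As in the original model, Forecaster $i$ observes only the sum $X_{B_i}$, which $p_i$ determines. Further questions or rounds of trading therefore cannot improve on the revealed aggregator.

(iv) **Knowledge of the Aggregator.** Efforts are observed. When they are sampled at random, independently of $X$, all expectations are conditional on them. Limits then hold for almost every effort sequence.

### 3.3 Preliminary Observations

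Define

$$
q_t(\kappa)=1-e^{-t\kappa},\qquad R(t)=\int e^{-t\kappa}\,d\mu,\qquad v(t)=\int q_t(1-q_t)\,d\mu=R(t)-R(2t).
$$

Then $|B_i|=1-R(t_i)$ and $p_i=\Phi\big(X_{B_i}/\sqrt{R(t_i)}\big)$, where $\Phi$ is the standard normal distribution function. The oracle's set $B_1\cup\dots\cup B_N$ has measure $1-R(t_1+\dots+t_N)$.

The revealed aggregator is $p_N''=\mathbb P(A\mid p_1,\dots,p_N)$. Define its *deficit* $D_N$ and its equivalent effort $T_N$ by

$$
\operatorname{Var}(X_S\mid p_1,\dots,p_N)=r+D_N=R(T_N).
$$

Since $R$ is continuous and strictly decreasing, there is a unique solution $T_N$, lying between $\max_i t_i$ and $\sum_i t_i$. By Gaussian conditioning, $(\mathbf 1_A,p_N'')$ has the same law as the outcome paired with the forecast of one person with effort $T_N$.

Let $\mu_+$ be the restriction of $\mu$ to $(0,\infty]$.

**Proposition 3.3.** *For $w\in\mathbb R^N$, put $f_w=1-\sum_i w_iq_{t_i}$. Then*

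$$
D_N=\min_w\Big\{\int f_w^2\,d\mu_++\sum_i w_i^2v(t_i)\Big\}. \tag{1}
$$

*The minimizer satisfies*

$$
\int f_w\,q_{t_i}\,d\mu_+=w_iv(t_i)\quad\text{for all }i,\qquad \int f_w\,d\mu_+=D_N. \tag{2}
$$

The next proposition extends the two examples. The deficit vanishes when there are at least as many levels of effort as of visibility.

**Proposition 3.4.** *Let the efforts be i.i.d. with compact support $E\subset(0,\infty)$. Then $D_N\to0$ if and only if $E$ is infinite or $\mu_+$ is concentrated on at most $\#E$ points.*

To translate deficits into scores, let $X_*=X_{\{\kappa>0\}}$ and $p_*=\mathbb P(A\mid X_*)$. This is the limit of the oracle as total effort tends to infinity. The *excess Brier score* of an aggregator $p$ is

$$
\mathcal E(p)=\mathbb E(p-\mathbf 1_A)^2-\mathbb E(p_*-\mathbf 1_A)^2=\mathbb E(p-p_*)^2 .
$$

The Brier score of $p_N''$ equals $\mathbb E\{p_N''(1-p_N'')\}$, which is an orthant probability for two conditionally independent copies of $X_S$. Therefore

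$$
\mathcal E(p_N'')=\frac{\arccos(1-r-D_N)-\arccos(1-r)}{2\pi}. \tag{3}
$$

This is of order $D_N$ when $r>0$, and of order $\sqrt{D_N}$ when $r=0$.

## 4. PROBABILITY EXTREMIZING

Call an aggregator *monotone* if it is nondecreasing in each forecast. The class includes weighted averages of probabilities, probits, or log-odds, as well as medians, trimmed means, and votes. It is closed under any fixed increasing recalibration, and hence under any fixed amount of extremizing.

**Proposition 4.1.** *Suppose that all efforts are at most $b$, and that $m_1=\mu(0,1/(4b)]$ and $m_2=\mu[1/b,\infty]$ are positive. For every $N$, every monotone aggregator $p$ satisfies*

$$
\mathcal E(p)\ge\frac{\{\Phi(1/2)-1/2\}^2}{\exp\{1/m_1+1/(4m_2)\}-1}.
$$

*This holds even if the aggregator is chosen with knowledge of $\mu$ and the efforts.*

The reason is that obscure evidence for the event can outweigh prominent evidence against it while lowering every forecast. Extremizing may improve an average, but it cannot remove this error.

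## 5. PROBABILITY AGGREGATION

### 5.1 Revealed Aggregator in a Large Crowd

The main theorem uses one assumption on visibility and one on effort.

**(V)** On $(0,\infty)$, the measure $\mu$ has a continuous positive density $g$. For some $g_0,\alpha>0$ and $\lambda\in[0,\infty)$,

$$
g(\kappa)\sim g_0\kappa^{\alpha-1}\ \text{ as }\kappa\to0,\qquad \kappa^{-1}\log g(\kappa)\to-\lambda\ \text{ as }\kappa\to\infty .
$$

**(E)** The efforts are i.i.d. on $(a,b]$. On each compact subinterval of $(a,b)$, their law dominates a positive multiple of Lebesgue measure.

Assumption (V) covers all gamma distributions, and heavy-tailed families such as the beta prime. It implies a power law of diminishing returns to effort:

$$
R(t)-r\sim g_0\Gamma(\alpha)t^{-\alpha}\qquad(t\to\infty). \tag{4}
$$

Let $M(x,y)$ be the common limit of the iteration $(x,y)\mapsto\big((x+y)/2,\sqrt{xy}\big)$.

**Theorem 5.1.** *Assume (V), let $0\le a<b<\infty$, and put $\theta_*=M(b-a,b+a+\lambda)/\pi$.*

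*(i) For every sequence of efforts in $(a,b]$,*

$$
\limsup_{N\to\infty}\frac{T_N}{\log N}\le\frac{\theta_*}{\Gamma(1+\alpha)^{1/\alpha}}.
$$

*(ii) Under (E), the ratio $T_N/\log N$ converges to this bound. Equivalently,*

$$
D_N\sim g_0\,\Gamma(\alpha)\Gamma(\alpha+1)\,(\theta_*\log N)^{-\alpha}.
$$

Under (V) and (E) with $r>0$, the excess Brier score is thus of order $(\log N)^{-\alpha}$ for the revealed aggregator and $N^{-\alpha}$ for the oracle. When $r=0$, both exponents are halved. The constant in $T_N$ depends on the effort distribution only through its endpoints, and on visibility only through $\alpha$ and $\lambda$.

The theorem also values teamwork. Divide the crowd into disjoint teams of a fixed size $k$, each of which pools its particles and issues one forecast. A team acts as a forecaster whose effort is the sum of its members' efforts, and these sums satisfy (E) on $(ka,kb]$. Hence $\theta_*$ becomes

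$$
k\,M(b-a,\;b+a+\lambda/k)/\pi .
$$

When $\lambda=0$, working in pairs has the same leading effect as squaring the size of the crowd.

Measurement error, in contrast, has no leading effect. Adding independent centered Gaussian noise of fixed variance to each reported $X_{B_i}$ adds a constant to $v$ in (1). The proof uses only that $ct\le v(t)\le C$ on $(0,b]$, so the theorem is unchanged.

Finally, slow growth does not depend on the tail condition in (V).

**Proposition 5.2.** *Suppose that the efforts are bounded and that, for some $\alpha>0$, the measure $\mu$ has a density between two positive multiples of $\kappa^{\alpha-1}$ on some interval $(0,\kappa_0]$. Then $T_N=O\{(\log N/\log\log N)^2\}$.*

### 5.2 Aggregation from a Single Event

The revealed aggregator requires the function $R$. This function can be estimated, up to an irrelevant scale, from disagreement within one poll. Among forecasters with effort $t$, the probit scores have cross-sectional variance

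$$
v(t)/R(t)=1-R(2t)/R(t),
$$

and the ratios $R(2t)/R(t)$ telescope. This leads to the following rule.

**Step 1: Estimate the structure.** For $0<t\le b/2$, collect the scores $\Phi^{-1}(p_i)$ with $t<t_i\le t+N^{-1/3}$. Let $\bar P(t)$ and $s(t)$ be their empirical mean and standard deviation. Put

$$
\hat R(t)=\prod_{k=1}^{\lceil\log_2N\rceil}\big(1-s(t/2^k)^2\big)_+,\qquad \hat Y(t)=\bar P(t)\sqrt{\hat R(t)} .
$$

**Step 2: Choose the weights.** Let $d=\lceil(\log N)/50\rceil$, $h=b/(2d)$, and $d_k=2\lfloor d/(2k^2)\rfloor+1$. Define a polynomial $\Pi$ and coefficients $c_j$ by

$$
\Pi(\cos^2\tau)=\prod_{k\ge1}\frac{\sin d_k\tau}{d_k\sin\tau},\qquad u\,\Pi(u)=\sum_{j=1}^d c_ju^j .
$$

The $k$th factor has degree $\lfloor d/(2k^2)\rfloor$ in $\cos^2\tau$, so $\Pi$ has degree less than $d$.

**Step 3: Extrapolate.** Report

$$
\hat p_N=\Phi\left(\frac{\sum_j c_j\hat Y(jh)}{\sqrt{\big|\sum_j c_j\hat R(jh)\big|+1/N}}\right). \tag{5}
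$$

If a required group in Step 1 is empty, report $1/2$.

**Theorem 5.3.** *Let the efforts be i.i.d. on $(0,b]$, with a law that dominates a positive multiple of Lebesgue measure on that whole interval. Suppose that $\int_{(0,\infty)}\kappa\,d\mu<\infty$.*

*(i) With no further assumption on $\mu$, $\mathcal E(\hat p_N)\to0$.*

*(ii) If (V) also holds, then $\mathcal E(\hat p_N)=O\{\mathcal E(p_N'')\}$.*

The rule uses only $b$ and the pairs $(p_i,t_i)$. It needs no past outcomes, and no knowledge of how much information is public, shared, or unknowable.

## 6. SUMMARY AND DISCUSSION

Under (V) and (E), the search model has three levels of performance. Monotone aggregation has a positive error floor. Optimal aggregation has equivalent effort of order $\log N$. Pooling the evidence has equivalent effort of order $N$. Within the model, recording effort and sharing evidence are therefore more valuable in the long run than tuning the amount of extremizing.

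These conclusions are asymptotic. The constants in rule (5) were chosen to simplify its proof, and the rule has not been tested on data. A version for crowds of realistic size would need different tuning.

Two assumptions deserve further study. The first is that effort is observed. It would be useful to know the best rate when it is latent or reported with error. The second is that forecasters know only the sum of their evidence. If they can also judge how rare it is, richer reports may escape the logarithmic limit.

## APPENDIX A: PROOFS FOR THE KNOWN INFORMATION STRUCTURE

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line. Write $X(\varphi)$ for the white noise integral of $\varphi\in L^2(S)$.

### A.1 Propositions 3.3, 3.4, and 4.1

*Proof of Proposition 3.3.* The conditional variance is the least squares error

$$
\min_w\int_S\Big(1-\sum_i w_i\mathbf 1_{B_i}\Big)^2 .
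$$

Given $\kappa$, the indicators are independent with means $q_{t_i}(\kappa)$. The integral therefore equals $\int f_w^2\,d\mu+\sum_i w_i^2v(t_i)$. Since $f_w(0)=1$, the atom at zero contributes $r$, which proves (1).

Differentiating in $w_i$ gives the first identity in (2). Multiplying it by $w_i$ and summing gives $\int f_w(1-f_w)\,d\mu_+=\sum_i w_i^2v(t_i)$. Together with (1), this is the second identity. ∎

One consequence is used twice below. Since $\mu(0,\infty)>0$, we have $v(t)\ge ct$ on $(0,b]$. For efforts at most $b$, the minimizer thus satisfies

$$
\sum_i|w_i|t_i\le\Big(\sum_i w_i^2v(t_i)\Big)^{1/2}\Big(\sum_i\frac{t_i^2}{v(t_i)}\Big)^{1/2}\le C\sqrt N . \tag{6}
$$

*Proof of Proposition 3.4.* By (1), $D_N$ is at least the squared distance in $L^2(\mu_+)$ from $1$ to the span of $\{q_t:t\in E\}$. It also converges to this value. Indeed, $q_t$ is continuous in $t$, and a weight on $t\in E$ can be spread equally over arbitrarily many forecasters with efforts near $t$. This makes the second term of (1) arbitrarily small.

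Suppose that $E$ is infinite and that $\varphi$ is orthogonal to the span. The function $t\mapsto\int\varphi q_t\,d\mu_+$ is analytic for $\operatorname{Re}t>0$ and vanishes on $E$, so it vanishes identically. Letting $t\to\infty$ gives $\int\varphi\,d\mu_+=0$. The distance is therefore zero.

Suppose that $E=\{s_1,\dots,s_k\}$. The distance is zero exactly when some $f=c_0+\sum_j c_je^{-s_j\kappa}$ with $f(0)=1$ vanishes $\mu_+$-almost everywhere. By Rolle's theorem, a nonzero sum of this form has at most $k$ zeros in $[0,\infty]$; a zero at infinity forces $c_0=0$. This proves necessity. Conversely, for any $k$ points of $(0,\infty]$, linear algebra gives a nonzero sum vanishing at all of them. It cannot also vanish at zero, so it can be normalized. ∎

*Proof of Proposition 4.1.* Put

$$
\varphi(\kappa)=\frac{\mathbf 1\{0<\kappa\le1/(4b)\}}{m_1}-\frac{\mathbf 1\{\kappa\ge1/b\}}{2m_2},\qquad L=e^{X(\varphi)-\|\varphi\|^2/2}.
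$$

Under the measure $L\,d\mathbb P$, each $X_B$ is shifted by $\int_B\varphi$. The shift of $X_S$ is $1/2$. The shift of $X_{B_i}$ is

$$
\int\varphi q_{t_i}\,d\mu\le\frac{t_i}{4b}-\frac{1-e^{-t_i/b}}2\le0,
$$

because $1-e^{-x}\ge x/2$ on $[0,1]$. Monotonicity gives $\mathbb E(Lp)\le\mathbb Ep$. Since $L$ depends only on the noise on $\{\kappa>0\}$, we also have $\mathbb E(Lp_*)=\mathbb E(L\mathbf 1_A)=\Phi(1/2)$. Hence

$$
\Phi(1/2)-1/2\le\mathbb E\{(L-1)(p_*-p)\}\le\big(e^{\|\varphi\|^2}-1\big)^{1/2}\,\mathcal E(p)^{1/2}.
$$

Finally, $\|\varphi\|^2=1/m_1+1/(4m_2)$. ∎

### A.2 Two Analytic Tools

**Harmonic measure of a slit.** Given $0<x<y$, let $J=[1/y,1/x]$. Let $\omega=\omega_{x,y}$ be the bounded continuous function on the closed right half-plane that equals $0$ on the imaginary axis, equals $1$ on $J$, and is harmonic elsewhere.

With $k=x/y$, the Schwarz–Christoffel map

$$
z\mapsto\int_0^{yz}\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}}
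$$

sends the first quadrant onto a rectangle whose width is the complete elliptic integral $K(k)$. The imaginary axis goes to the left side and $J$ goes to the right side. By reflection, $\omega$ is the real part of this map divided by $K(k)$. In particular, $\omega$ vanishes at infinity. Gauss's identity $K(k)=\pi/\{2M(1-k,1+k)\}$ gives

$$
\omega(z)=2\theta\operatorname{Re}z+O(|z|^3)\quad(z\to0),\qquad \theta=\frac{M(y-x,y+x)}{\pi}. \tag{7}
$$

The *two-constants theorem* (see Ransford, 1995) is used in the following form. Let $0<\rho\le1$, and let $\Psi$ be bounded and analytic on $\{0<\omega<\rho\}$ and continuous up to its finite boundary. If $|\Psi|\le C_0$ on the imaginary axis and $|\Psi|\le C_1$ on $\{\omega=\rho\}$, then

$$
|\Psi|\le C_0^{1-\omega/\rho}C_1^{\omega/\rho}. \tag{8}
$$

**An extremal problem and its dual.** Let $\mathcal H=L^2((0,\infty),y^{\alpha-1}dy)$ and $\Lambda(\theta)=\Gamma(\alpha)\Gamma(\alpha+1)\theta^{-\alpha}$. Part (i) below is the classical extremal property of the Bessel kernel. A proof is included for completeness.

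**Lemma A.1.** *Let $\theta>0$.*

*(i) Suppose that $F(y)=\sum_k a_ky^k$ belongs to $\mathcal H$, that $a_0=1$, and that $\limsup_k(k!^2|a_k|)^{1/k}\le\theta$. Then $\|F\|^2\ge\Lambda(\theta)$.*

*(ii) Suppose that $\psi\in\mathcal H$ and $1-\langle\psi,e^{-y/\zeta}\rangle=O(\zeta^\alpha e^{-\theta\zeta})$ as $\zeta\to+\infty$. Then $\|\psi\|^2\ge1/\Lambda(\theta)$.*

*Proof.* The functions $e^{-y/\zeta}$ with $\zeta>0$ span a dense subspace of $\mathcal H$. The map $e^{-y/\zeta}\mapsto\zeta^\alpha e^{-\zeta y}$ preserves their inner products. It therefore extends to an isometry $F\mapsto\tilde F$, a Hankel transform, with

$$
\int_0^\infty\tilde F(y)e^{-\zeta y}y^{\alpha-1}dy=\zeta^{-\alpha}\langle F,e^{-y/\zeta}\rangle . \tag{9}
$$

(i) Integrating term by term, the right side of (9) equals $\sum_k a_k\Gamma(k+\alpha)\zeta^k$. This is an entire function of exponential type at most $\theta$. By the Paley–Wiener theorem, an integrable function whose Fourier transform is entire of type at most $\theta$ is supported in $[-\theta,\theta]$. Applied to $\tilde F(y)e^{-y}y^{\alpha-1}\mathbf 1\{y>0\}$, it shows that $\tilde F=0$ beyond $\theta$. Letting $\zeta\to0$ in (9) now gives

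$$
\Gamma(\alpha)=\int_0^\theta\tilde F(y)y^{\alpha-1}dy\le\|F\|\,(\theta^\alpha/\alpha)^{1/2}.
$$

(ii) Put $u(y)=\{1/\Gamma(\alpha)-\tilde\psi(y)\}y^{\alpha-1}$. By (9), $\int_0^\infty u(y)e^{-\zeta y}dy=O(e^{-\theta\zeta})$. The integral over $(\theta,\infty)$ obeys the same bound, since $u(y)e^{-y}$ is integrable. Thus

$$
H(\zeta)=\int_0^\theta u(y)e^{(\theta-y)\zeta}dy
$$

is bounded on the positive axis. It is also entire of exponential type and bounded on the closed left half-plane. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $H$ is bounded, and hence constant. Letting $\zeta\to-\infty$ gives $H=0$. Therefore $\tilde\psi=1/\Gamma(\alpha)$ almost everywhere on $(0,\theta)$, and $\|\psi\|^2\ge\theta^\alpha/\{\alpha\Gamma(\alpha)^2\}$. ∎

### A.3 Theorem 5.1(i)

Write $n=\log N$. Let $w$ minimize (1), and put $f_N=f_w$. By (4), it suffices to prove

$$
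\liminf_N n^\alpha D_N\ge g_0\Lambda(\theta_*). \tag{10}
$$

The plan is to show that $f_N(y/n)$ has a limit to which Lemma A.1(i) applies.

We may pass to a subsequence along which $n^\alpha D_N$ tends to its lower limit $\ell$, and assume $\ell<\infty$. Fix $\beta>\lambda/2$ and an integer $m>\alpha$. Take $\omega$, $J$, and $\theta$ from Section A.2, with $x=a+\beta$ and $y=b+\beta$. Define

$$
U_N(z)=(1-\beta z)^{-m}-\sum_i w_i\Big[(1-\beta z)^{-m}-\{1-(\beta+t_i)z\}^{-m}\Big].
$$

*Step 1: A bound on the left.* For $\operatorname{Re}z<0$ and $s=-1/z$,

$$
U_N(z)=\frac{s^m}{(m-1)!}\int_0^\infty\kappa^{m-1}e^{-(s+\beta)\kappa}f_N(\kappa)\,d\kappa .
$$

Assumption (V) and $2\beta>\lambda$ give $e^{-2\beta\kappa}/g(\kappa)\le C\kappa^{1-\alpha}$ for all $\kappa>0$. Since $\int f_N^2g\le D_N$, the Cauchy–Schwarz inequality yields

$$
|U_N(z)|\le CD_N^{1/2}|s|^m(\operatorname{Re}s)^{\alpha/2-m}.
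$$

If $z=\zeta/n$ with $\operatorname{Re}\zeta\le-1$, then $|s|=n/|\zeta|$ and $\operatorname{Re}s\ge n/|\zeta|^2$. Consequently,

$$
|U_N(\zeta/n)|\le C(n^\alpha D_N)^{1/2}|\zeta|^{m-\alpha}\le C|\zeta|^m\qquad(\operatorname{Re}\zeta\le-1). \tag{11}
$$

*Step 2: A bound on the right.* Put

$$
\Psi_N(z)=U_N(z)\Big(\frac{1-\beta z}{1+\beta z}\Big)^m(2+nz)^{-m}.
$$

This rational function vanishes at infinity. For large $N$, all its poles in $\operatorname{Re}z\ge-1/n$ lie in $J$. By (11), $|\Psi_N|\le C$ on the line $\operatorname{Re}z=-1/n$. Moreover,

$$
(1-\beta z)^mU_N(z)=1-\sum_i w_i\Big[1-\Big(1+\frac{t_iz}{1-(\beta+t_i)z}\Big)^m\Big].
$$

Each bracket is $O(t_i)$, uniformly on compact sets disjoint from $J$. By (6), $|\Psi_N|\le C\sqrt N$ on every such compact set in the right half-plane.

Fix $\rho\in(0,1)$. For large $N$, the set $J+1/n$ lies in $\{\omega>\rho\}$, and $\{\omega=\rho\}-1/n$ lies in a fixed compact set of the kind just described. Applying (8) to $\Psi_N(z-1/n)$ gives

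$$
|\Psi_N(z-1/n)|\le C_\rho\exp\{n\omega(z)/(2\rho)\}\qquad\text{where }\omega(z)<\rho .
$$

Set $z=(\zeta+1)/n$ and use (7). Uniformly for bounded $\zeta$ with $\operatorname{Re}\zeta\ge-1$,

$$
|U_N(\zeta/n)|\le\{C_\rho+o(1)\}\,|2+\zeta|^m e^{\theta(\operatorname{Re}\zeta+1)/\rho}. \tag{12}
$$

*Step 3: The limit.* The functions $U_N(\zeta/n)=\sum_k u_{N,k}\zeta^k$ are analytic for $|\zeta|<n/(b+\beta)$, and they are locally bounded by (11) and (12). By Montel's theorem, a further subsequence converges locally uniformly to an entire function $\sum_k u_k\zeta^k$ with $u_0=1$. Since $\rho<1$ was arbitrary, its exponential type is at most $\theta$. That is, $\limsup_k(k!|u_k|)^{1/k}\le\theta$.

Comparing the Taylor series of $(1-z)^{-m}$ and $e^{-z}$ shows that

$$
e^{-\beta y/n}f_N(y/n)=\sum_k u_{N,k}\frac{(m-1)!}{(k+m-1)!}(-y)^k .
$$

Cauchy's estimate on the unit circle gives $|u_{N,k}|\le C$, and the ratio of factorials is at most $1/k!$. Hence $f_N(y/n)$ converges pointwise to a power series $F$ that satisfies the coefficient conditions of Lemma A.1(i). By Fatou's lemma,

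$$
\ell\ge\liminf_N\int_0^\infty f_N(y/n)^2\,n^{\alpha-1}g(y/n)\,dy\ge g_0\|F\|^2 .
$$

Thus $F\in\mathcal H$, and the lemma gives $\ell\ge g_0\Lambda(\theta)$. As $\beta\downarrow\lambda/2$, we have $\theta\to\theta_*$. This proves (10). ∎

### A.4 Theorem 5.1(ii)

By (4) and (10), it remains to prove

$$
\limsup_N n^\alpha D_N\le g_0\Lambda(\theta_*). \tag{13}
$$

The plan is to turn the normal equations (2) into the hypothesis of Lemma A.1(ii).

Take $\beta=0$ if $\lambda=0$, and otherwise fix $\beta\in(0,\lambda/2)$. In both cases,

$$
\int_0^\infty e^{-2\sigma\kappa}g(\kappa)\,d\kappa\le C(\sigma+\beta)^{-\alpha}\qquad(\sigma>-\beta).
$$

For $\beta>0$, this follows from $g(\kappa)\le C\kappa^{\alpha-1}e^{-2\beta\kappa}$. For $\beta=0$, split the integral at $\kappa=1$.

Define the analytic function

$$
G_N(t)=1-\frac1{D_N}\int_0^\infty f_N(\kappa)e^{-t\kappa}g(\kappa)\,d\kappa\qquad(\operatorname{Re}t>-\beta).
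$$

By (10), $D_N\ge cn^{-\alpha}$ for large $N$. The Cauchy–Schwarz inequality therefore gives

$$
|G_N(t)|\le1+C\Big(\frac{n}{\operatorname{Re}t+\beta}\Big)^{\alpha/2}. \tag{14}
$$

*Step 1: $G_N$ is small on the effort interval.* By (2), $D_NG_N(t_i)=w_iv(t_i)$. Since $v$ is bounded,

$$
\sum_iG_N(t_i)^2\le C/D_N\le Cn^\alpha . \tag{15}
$$

Fix $a<a'<b'<b$, and a compact interval $I\subset(a,b)$ whose interior contains $[a',b']$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the empirical distribution function of the efforts is eventually within $N^{-2/5}$ of the true one. Hence, for large $N$,

$$
\#\{i\le N:t_i\in I'\}\ge cN|I'|\quad\text{for all intervals }I'\subset I\text{ of length }|I'|\ge N^{-1/3}. \tag{16}
$$

By (14), $|G_N|\le Cn^{\alpha/2}$ on a fixed complex neighborhood of $I$. Its Chebyshev expansion on $I$ therefore converges at a fixed geometric rate, and some polynomial $Q_N$ of degree at most $Cn$ is within $1/N$ of $G_N$ on $I$.

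Markov's inequality for polynomials gives $\max_I|Q_N'|\le Cn^2\max_I|Q_N|$. Thus $|Q_N|$ is at least half its maximum on a subinterval of length $c/n^2$. By (16), that subinterval contains at least $cN/n^2$ efforts. Comparing with (15),

$$
\max_I|G_N|\le Cn^{1+\alpha/2}N^{-1/2}=e^{-n/2+o(n)}. \tag{17}
$$

*Step 2: Continuation to efforts of order $n$.* Take $\omega$, $J$, and $\theta$ from Section A.2, now with $x=a'+\beta$ and $y=b'+\beta$. Put

$$
\Psi_N(z)=(nz)^{-\alpha}G_N(1/z-\beta)\qquad(\operatorname{Re}z\ge1/n).
$$

On this half-plane, $|nz|\ge1$ and $\operatorname{Re}(1/z)\ge1/(n|z|^2)$. Therefore (14) gives $|\Psi_N|\le C$. On $J+1/n$, (17) gives $|\Psi_N|\le e^{-n/2+o(n)}$.

Apply (8) with $\rho=1$ to $\Psi_N(z+1/n)$, and evaluate at $z=(\zeta-1)/n$. By (7), for every real $\zeta>1$,

$$
\limsup_N|G_N(n/\zeta-\beta)|\le C\zeta^\alpha e^{-\theta(\zeta-1)}, \tag{18}
$$

where $C$ does not depend on $\zeta$.

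*Step 3: The limit.* Define

$$
\gamma_N(y)=\Big(\frac{g(y/n)}{g_0(y/n)^{\alpha-1}}\Big)^{1/2},\qquad \psi_N(y)=\frac{g_0\,f_N(y/n)\,\gamma_N(y)}{n^\alpha D_N}.
$$

A change of variables gives, in $\mathcal H$,

$$
\|\psi_N\|^2\le\frac{g_0}{n^\alpha D_N},\qquad 1-G_N(t)=\langle\psi_N,\gamma_Ne^{-ty/n}\rangle .
$$

For $t=n/\zeta-\beta$, the function $\gamma_Ne^{-ty/n}$ converges pointwise to $e^{-y/\zeta}$. Its squared norm is $n^\alpha\{R(2t)-r\}/g_0$. By (4), this tends to $\Gamma(\alpha)(\zeta/2)^\alpha=\|e^{-y/\zeta}\|^2$, so the convergence also holds in norm.

The $\psi_N$ are bounded in $\mathcal H$. Choose a subsequence along which $n^\alpha D_N$ tends to its upper limit $\ell\in(0,\infty]$ and $\psi_N$ converges weakly to some $\psi$. Then $\|\psi\|^2\le g_0/\ell$. By (18), $\psi$ satisfies the hypothesis of Lemma A.1(ii). Hence $\ell\le g_0\Lambda(\theta)$.

Letting $a'\downarrow a$, $b'\uparrow b$, and $\beta\to\lambda/2$ proves (13). ∎

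### A.5 Proposition 5.2

Let $b$ bound the efforts. By (6), the Taylor coefficient of $f_N$ of order $k\ge1$ is at most $C\sqrt N\,b^{k-1}/k!$ in absolute value. Let $Q$ be the Taylor polynomial of degree $d=\lceil2\log N/\log\log N\rceil$. Since $d!=N^{2+o(1)}$, we have $|f_N-Q|\le1/N$ on $[0,\kappa_0]$ for large $N$.

The $k$th orthonormal Jacobi polynomial for the weight $x^{\alpha-1}$ on $[0,1]$ has squared value $(2k+\alpha)\binom{k+\alpha-1}{k}^2$ at zero (Szegő, 1975, Chapter IV). These values sum to $O(d^{2\alpha})$ over $k\le d$. Expanding $Q(\kappa_0x)$ in this basis and applying the Cauchy–Schwarz inequality,

$$
1=Q(0)^2\le Cd^{2\alpha}\int_0^{\kappa_0}Q(\kappa)^2\kappa^{\alpha-1}d\kappa\le Cd^{2\alpha}(D_N+N^{-2}).
$$

Thus $D_N\ge cd^{-2\alpha}$. The upper bound on the density gives $R(t)-r\le Ct^{-\alpha}$, so $T_N\le Cd^2$. ∎

## APPENDIX B: PROOF OF THEOREM 5.3

*Step 1: Estimation error.* The moment assumption makes $R$ Lipschitz on $(0,\infty)$. Also, $R\ge R(b)>0$ on $(0,b]$. Put $R_0=R(0+)$ and $Y(t)=X(q_t)$. Then

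$$
\|Y(t)-Y(t')\|_2^2=\int(q_t-q_{t'})^2d\mu\le|R(t)-R(t')|\le C|t-t'| .
$$

The functions $\mathbf 1_{B_i}-q_{t_i}$ are mutually orthogonal, with squared norms $v(t_i)$. Therefore

$$
\Phi^{-1}(p_i)=Y(t_i)/\sqrt{R(t_i)}+\xi_i,
$$

where the $\xi_i$ are independent centered Gaussians with variances $1-R(2t_i)/R(t_i)$.

Under the present assumptions, (16) holds with $I=(0,b]$. For large $N$, every group used by the rule thus has at least $cN^{2/3}$ members.

Within the group at $t$, replace each $Y(t_i)/\sqrt{R(t_i)}$ by $Y(t)/\sqrt{R(t)}$. This changes each score by $O(N^{-1/6})$ in $L^2$. It changes the empirical mean and standard deviation by the same order, since both are 1-Lipschitz for the root mean square distance. After the replacement, the empirical mean and variance are within $O(N^{-1/3})$ in $L^2$ of $Y(t)/\sqrt{R(t)}$ and $1-R(2t)/R(t)$, respectively.

Since $x\mapsto(1-x^2)_+$ is Lipschitz, it follows that

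$$
\Big\|\bar P(t)-\frac{Y(t)}{\sqrt{R(t)}}\Big\|_2+\Big\|\big(1-s(t)^2\big)_+-\frac{R(2t)}{R(t)}\Big\|_2\le CN^{-1/6},
$$

uniformly for $0<t\le b/2$. The factors of $\hat R(t)$ and their targets lie in $[0,1]$, so their errors at most add. The product of the targets telescopes to $R(t)/R_0+O(1/N)$. Hence

$$
\|\hat R(t)-R(t)/R_0\|_2\le CN^{-1/7},\qquad \mathbb E\big|\hat Y(t)-Y(t)/\sqrt{R_0}\big|\le CN^{-1/7}. \tag{19}
$$

The second bound uses $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ and the Cauchy–Schwarz inequality.

*Step 2: The weights.* Each factor defining $\Pi$ has modulus at most $\min\{1,1/(d_k|\sin\tau|)\}$, and $d_k\ge d/(2k^2)$. Using the second bound on the first $2m$ factors gives, for each fixed integer $m\ge1$,

$$
\Pi(1)=1,\qquad|\Pi(u)|\le\min\big[1,\;C_m\{d^2(1-u)\}^{-m}\big]\qquad(0\le u<1).
$$

Put $f(\kappa)=\sum_j c_je^{-jh\kappa}=e^{-h\kappa}\Pi(e^{-h\kappa})$. Since $e^{-x}(1-e^{-x})^{-m}\le C_mx^{-m}$ and $d^2h\ge c\log N$,

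$$
|f(\kappa)|\le\min\{1,\;C_m(\kappa\log N)^{-m}\}. \tag{20}
$$

All roots of $\Pi$ lie in $(0,1)$, so its coefficients alternate in sign and $\sum_j|c_j|=|\Pi(-1)|$. By the extremal growth of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by one on $[0,1]$ has modulus at most $(3+\sqrt8)^d$ at $-1$. Thus

$$
\sum_j|c_j|\le6^d\le6N^{1/25}. \tag{21}
$$

*Step 3: The forecast.* Define

$$
\varepsilon_N=\int|f|\,d\mu_++N^{-1/20},\qquad \eta=X(f\mathbf 1_{\{\kappa>0\}}).
$$

By (20) and dominated convergence, $\varepsilon_N\to0$. The Gaussian variable $\eta$ has variance at most $\varepsilon_N$. Because $\sum_j c_j=1$,

$$
\sum_j c_jY(jh)=X_*-\eta,\qquad\sum_j c_jR(jh)=r+\int f\,d\mu_+ .
$$

Multiply the numerator and denominator in (5) by $\sqrt{R_0}$, and write the result as $\hat p_N=\Phi(Z/\sqrt W)$. By (19) and (21), the estimation errors in $Z$ and $W$ have mean absolute value $O(N^{-1/10})$. Markov's inequality shows that, outside an event of probability at most $C\varepsilon_N$,

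$$
|Z-X_*|\le|\eta|+\varepsilon_N,\qquad|W-r|\le\varepsilon_N . \tag{22}
$$

Suppose that $r>0$. Then $p_*=\Phi(X_*/\sqrt r)$, and $(z,w)\mapsto\Phi(z/\sqrt w)$ is Lipschitz on $\{w\ge r/2\}$. Hence $\mathcal E(\hat p_N)\le C\varepsilon_N$.

Suppose that $r=0$, so that $X_*=X_S$ and $p_*=\mathbf 1_A$. If (22) holds and $|X_S|>2(|\eta|+\varepsilon_N)$, then

$$
|\hat p_N-\mathbf 1_A|\le\Phi\big\{-|X_S|/(2\sqrt{\varepsilon_N})\big\}.
$$

The right side has expectation $O(\sqrt{\varepsilon_N})$. For the remaining event, write $\eta=\rho X_S+\eta'$, where $\eta'$ is independent of $X_S$ and $|\rho|\le\sqrt{\varepsilon_N}$. For large $N$, the inequality $|X_S|\le2(|\eta|+\varepsilon_N)$ implies $|X_S|\le4(|\eta'|+\varepsilon_N)$, which has probability $O(\sqrt{\varepsilon_N})$. Hence $\mathcal E(\hat p_N)\le C\sqrt{\varepsilon_N}$. This proves (i).

Under (V), $\mu(0,x]\le Cx^\alpha$ for all $x>0$. Taking $m>\alpha$ in (20) gives $\varepsilon_N=O\{(\log N)^{-\alpha}\}$, which is $O(D_N)$ by (10). Comparing the two bounds above with (3) proves (ii). ∎
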